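\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumptionx}{Assumption}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\FD}{\mathrm{FD}}

\begin{document}

\title{How Do Two-Way Fixed Effects Average First Differences?\\
A Short Proof from the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{Ishimaru} that a
two-way fixed effects (TWFE) coefficient is a weighted average of
first-difference (FD) coefficients plus an explicit adjustment for
time-varying covariates. The formula turns out to be one linear combination
of the normal equations: the treatment column supplies the weights, and the
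covariate columns supply the adjustment. The proof never solves for a
regression coefficient and allows collinear regressors at individual
horizons. The same linear combination, taken in the population, proves
Ishimaru's causal interpretations of the TWFE and FD coefficients in a
single argument.
\end{abstract}

\section{Introduction}

Panel regressions commonly remove unit effects either by including unit
indicators or by taking differences. With more than two periods the
resulting estimates can be far apart, and the differenced estimate depends
on the length of the difference. \citet{Ishimaru} accounts for these gaps
exactly. For units $i=1,\ldots,N$ and periods $t=1,\ldots,T$, consider the
two-way fixed effects (TWFE) regression
\begin{equation}\label{eq:model}
Y_{it}=\alpha_i+X_{it}'\beta+C_i'\gamma_t+\mu_t+\varepsilon_{it},
\end{equation}
in which $X_{it}$ stacks a scalar treatment $D_{it}$ and covariates
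$W_{it}$, while $C_i$ is fixed over time. Ishimaru's main result writes the
coefficient on $D_{it}$ as a weighted average of its $k$-period
first-difference (FD) counterparts, $k=1,\ldots,T-1$, plus a term bilinear
in two discrepancies between TWFE and FD covariate coefficients. Treatment
paths are unrestricted, and \eqref{eq:model} need not be correctly
specified.

The original proof starts from the Frisch--Waugh--Lovell (FWL) ratio for
the treatment coefficient and transforms its numerator until the FD
coefficients and the adjustment appear. This paper shows that the
calculation can be dropped. Let $M_k$ be the Gram matrix of the $k$-period
changes in $X_{it}$, net of $(1,C_i)$. Subtracting the TWFE normal equations
from the sum of the FD normal equations gives
\begin{equation}\label{eq:balance}
\sum_{k=1}^{T-1}M_k\bigl(\wh\beta_{\FD,k}-\wh\beta_{\FE}\bigr)=0.
\end{equation}
Multiply on the left by $(1,-\delta')$, where $\delta$ is the coefficient
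in the TWFE regression of $D_{it}$ on $W_{it}$. The result is Ishimaru's
formula, term for term.

Section~\ref{sec:num} states the decomposition, together with the
equivalence between TWFE and pooled FD on which it rests, and compares the
two proofs. Section~\ref{sec:causal} uses the same multiplication for the
causal results. Together they cover Theorems 1--4 of \citet{Ishimaru},
which are all the theorems in its main text. Appendix~\ref{sec:proofs}
contains complete proofs, including a proof of \eqref{eq:balance}.

The link between within and differenced estimators has a long history.
\citet{GH} relate the within estimator to differences of various lengths
in their study of measurement error, and \citet{SW} use differences to
test its consistency. \citet{Ishimaru} credits the pooled-difference
representation without period effects to Han and Lee (see \citealp{HL}).
Equation \eqref{eq:balance} is also known: it is a rearrangement of the
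matrix-weighted average derived in Ishimaru's appendix. Residualizing the
treatment is the idea of \citet{FW} and \citet{Lovell63}, and
\citet{Lovell08} proves their theorem from orthogonality alone, in the
spirit followed here. The causal argument is Ishimaru's in condensed form,
with antecedents in \citet{AK} and \citet{CD}. The contribution of this
paper is the observation that the scalar decomposition, adjustment
included, can be read directly from \eqref{eq:balance}.

\section{Numerical Properties}\label{sec:num}

The panel is balanced and $T\ge2$. Write $\Delta_k a_t=a_{t+k}-a_t$,
$Z_i=(1,C_i')'$, and $\theta_t=(\mu_t,\gamma_t')'$. For any variable
$a_{it}$, let $\wt a_{it}$ be its residual from the cross-sectional
regression on $Z_i$ in period $t$. For scalar or column-vector variables
$a$ and $b$, define
\begin{equation}\label{eq:bracket}
[a,b]_k=\sum_{i=1}^N\sum_{t=1}^{T-k}\Delta_k a_{it}\,\Delta_k b_{it}'.
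\end{equation}
In this notation $M_k=[\wt X,\wt X]_k$. Whenever a least-squares problem
has several solutions, any one of them may be used.

\subsection{Equivalence of TWFE and Pooled FD}

The TWFE coefficient $\wh\beta_{\FE}$ comes from minimizing
\begin{equation}\label{eq:FE}
\sum_{i=1}^N\sum_{t=1}^T
\bigl(Y_{it}-\alpha_i-X_{it}'\beta-Z_i'\theta_t\bigr)^2
\end{equation}
over $(\alpha,\beta,\theta)$. The $k$-period FD coefficient
$\wh\beta_{\FD,k}$ comes from minimizing
\[
Q_k(\beta,\theta)=\sum_{i=1}^N\sum_{t=1}^{T-k}
\bigl(\Delta_kY_{it}-\Delta_kX_{it}'\beta-Z_i'\Delta_k\theta_t\bigr)^2.
\]

\begin{theorem}[Ishimaru, Theorem 1]\label{thm:equiv}
If $(\wh\alpha,\wh\beta_{\FE},\wh\theta)$ minimizes \eqref{eq:FE}, then
$(\wh\beta_{\FE},\wh\theta)$ minimizes $\sum_{k=1}^{T-1}Q_k$.
\end{theorem}

The reason is that TWFE residuals sum to zero within each unit. Their
orthogonality to the regressors in levels therefore carries over to pooled
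differences.

\subsection{Weighted-Average Decomposition}

Partition $X_{it}=(D_{it},W_{it}')'$, and mark the corresponding blocks of
a coefficient vector by superscripts $D$ and $W$. Let $\wh\delta^W_{\FE}$
and $\wh\delta^W_{\FD,k}$ be the TWFE and FD coefficients obtained when
$(Y,X)$ is replaced by $(D,W)$. Put
\[
\wh R_{it}=\wt D_{it}-\wt W_{it}'\wh\delta^W_{\FE},
\qquad
H=\sum_{k=1}^{T-1}[\wh R,\wt D]_k.
\]
The number $H$ is the denominator in Ishimaru's statement, so $H\ne0$ is
just the condition for that statement to be defined.

\begin{theorem}[Ishimaru, Theorem 2]\label{thm:main}
If $H\neq0$, then
\begin{equation}\label{eq:main}
\wh\beta^D_{\FE}
=\sum_{k=1}^{T-1}\wh w_k\,\wh\beta^D_{\FD,k}
+\frac1H\sum_{k=1}^{T-1}
\bigl(\wh\delta^W_{\FD,k}-\wh\delta^W_{\FE}\bigr)'
[\wt W,\wt W]_k
\bigl(\wh\beta^W_{\FD,k}-\wh\beta^W_{\FE}\bigr),
\end{equation}
where the weights $\wh w_k=[\wh R,\wt D]_k/H$ sum to one.
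\end{theorem}

The proof explains why the adjustment is a product of two discrepancies.
The gap $\wh\beta^W_{\FD,k}-\wh\beta^W_{\FE}$ is already present in
\eqref{eq:balance}. It is multiplied by $[\wh R,\wt W]_k$, which measures
the failure of the TWFE treatment residual to be orthogonal to the
covariates at horizon $k$. That cross-product equals
$(\wh\delta^W_{\FD,k}-\wh\delta^W_{\FE})'[\wt W,\wt W]_k$.

\subsubsection*{Remarks}

Both proofs of Theorem~\ref{thm:main} begin with the normal equations behind
\eqref{eq:balance}. From there, the original proof derives a second
aggregation identity, for the regression of $D$ on $W$, and passes the
numerator of the FWL ratio through four equalities. These introduce a
horizon-specific treatment residual by FWL, exchange it for the TWFE
residual, identify the remainder by FWL again, and insert
$\wh\beta^W_{\FE}$ using the second aggregation identity. In the present
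proof, one multiplication by a row vector replaces the ratio, the second
aggregation identity, and the four equalities.

The new argument also uses less information. The original relies on the
least-squares property of $\wh\delta^W_{\FE}$ both for the ratio and for
the second aggregation identity. Here that property is never used. Hence
\eqref{eq:main} remains true when $\wh\delta^W_{\FE}$ is replaced
throughout by any vector for which $H\neq0$. The zero vector, for example,
gives a decomposition with nonnegative weights proportional to
$[\wt D,\wt D]_k$.

\section{Causal Interpretation}\label{sec:causal}

\subsection{Setup and Assumptions}

Now let unit $i$ be a draw from a population, with $T$ fixed. Expectations
replace sums over $i$ in $Q_k$, in \eqref{eq:bracket}, and in the
projection defining $\wt a_{it}$. Observed variables have finite second
moments. As in the original, the expectations involving the baseline
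potential outcome are taken to exist; a finite second moment suffices.

For a nonempty set of horizons $K\subseteq\{1,\ldots,T-1\}$, let $\beta_K$
be the coefficient from minimizing the population version of
$\sum_{k\in K}Q_k$. The choice $K=\{k\}$ gives $\beta_{\FD,k}$. The full
set of horizons gives $\beta_{\FE}$, since the proof of
Theorem~\ref{thm:equiv} holds equally with expectations. The assumptions
below are Ishimaru's, indexed by $K$.

\renewcommand{\theassumptionx}{PO}
\begin{assumptionx}[Static Potential Outcomes]\label{as:PO}
There are potential outcomes $Y_{it}(d)$, $d\in(\underline d,\overline d)$,
with $Y_{it}=Y_{it}(D_{it})$.
\end{assumptionx}

\renewcommand{\theassumptionx}{CT--K}
\begin{assumptionx}[Common Trends]\label{as:CT}
For some $d^0\in(\underline d,\overline d)$, all $k\in K$, and all
$t\le T-k$,
\[
E[\Delta_kY_{it}(d^0)\mid\Delta_kD_{it},\Delta_kW_{it},C_i]
=E[\Delta_kY_{it}(d^0)\mid\Delta_kW_{it},C_i].
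\]
\end{assumptionx}

\renewcommand{\theassumptionx}{V--K}
\begin{assumptionx}[Variation]\label{as:V}
$V_K\equiv\sum_{k\in K}\sum_{t=1}^{T-k}
E[\operatorname{Var}(\Delta_kD_{it}\mid\Delta_kW_{it},C_i)]>0$.
\end{assumptionx}

\renewcommand{\theassumptionx}{LH--K}
\begin{assumptionx}[Linearity and Time Homogeneity]\label{as:LH}
There are vectors $\delta^W$ and $\delta^Z_{k,t}$ such that, for all
$k\in K$ and $t\le T-k$,
\[
E[\Delta_kD_{it}\mid\Delta_kW_{it},C_i]
=\Delta_kW_{it}'\delta^W+Z_i'\delta^Z_{k,t}.
\]
\end{assumptionx}

Define the per-unit effect $\tau_{it}=\{Y_{it}-Y_{it}(d^0)\}/(D_{it}-d^0)$,
with $\tau_{it}=0$ when $D_{it}=d^0$, and put
$R_{it}=\wt D_{it}-\wt W_{it}'\delta^W$.

\subsection{TWFE and FD Interpretations}

\begin{theorem}\label{thm:causal}
If Assumptions \ref{as:PO}, \ref{as:CT}, \ref{as:V}, and \ref{as:LH} hold,
then
\[
\beta_K^D=\sum_{t=1}^TE\bigl[\tau_{it}\,\omega^K_{it}\bigr],
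\qquad
\omega^K_{it}=\frac{D_{it}-d^0}{V_K}\sum_{s:\,|s-t|\in K}(R_{it}-R_{is}),
\]
and $\sum_{t=1}^TE[\omega^K_{it}]=1$. Here $s$ ranges over $1,\ldots,T$.
\end{theorem}

When $K$ contains every horizon, the inner sum is $T(R_{it}-\overline R_i)$,
where $\overline R_i$ is the time average of $R_{it}$. The assumptions and
conclusion are then those of Theorem 3 in \citet{Ishimaru}. When $K=\{k\}$,
they are those of Theorem 4 there. The proof works with $\delta^W$
directly, so it omits the step of showing that the TWFE and FD regressions
of $D$ on $W$ recover this vector.

\section{Conclusion}

Ishimaru's decomposition and causal interpretations all come from pairing
the normal equations with a variable of the form $\wt D-\wt W'\delta$. In
the sample, its cross-products with the treatment give the weights on the
FD coefficients, and its cross-products with the covariates give the
adjustment. In the population, the identifying assumptions make its changes
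orthogonal to those of the covariates and the baseline outcome, which
leaves a weighted average of treatment effects.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Results}\label{sec:proofs}

Write $[a,b]_K=\sum_{k\in K}[a,b]_k$. Two elementary facts are needed.
First, for scalar sequences, collecting the coefficient of each $a_t$ gives
the summation-by-parts formula, also used by Ishimaru:
\begin{equation}\label{eq:parts}
\sum_{k\in K}\sum_{t=1}^{T-k}\Delta_ka_t\,\Delta_kb_t
=\sum_{t=1}^Ta_t\sum_{s:\,|s-t|\in K}(b_t-b_s).
\end{equation}
Second, let $\mathcal F$ be the space of variables of the form
$f_{it}=X_{it}'b+Z_i'g_t$. A pair $(\beta,\theta)$ minimizes
$\sum_{k\in K}Q_k$ if and only if it satisfies the normal equations
$[f,Y-X'\beta-Z'\theta]_K=0$ for all $f\in\mathcal F$. Each coordinate of
$\wt X$ belongs to $\mathcal F$ and is orthogonal to $Z_i$ in every period.
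Thus $[\wt X,\cdot\,]_K$ vanishes on terms of the form $Z_i'g_t$, including
$Y-\wt Y$ and the coordinates of $X-\wt X$. Every minimizer therefore
satisfies
\begin{equation}\label{eq:normal}
[\wt X,\wt Y]_K=[\wt X,\wt X]_K\,\beta,
\end{equation}
with or without the tildes on the second arguments. The same holds in the
population.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:equiv}:}
The residual $e$ from \eqref{eq:FE} satisfies $\sum_se_{is}=0$ for each $i$
and $\sum_{i,t}f_{it}e_{it}=0$ for each $f\in\mathcal F$. By
\eqref{eq:parts},
\[
\sum_{k=1}^{T-1}[f,e]_k
=\sum_{i,t}f_{it}\sum_{s=1}^T(e_{it}-e_{is})
=T\sum_{i,t}f_{it}e_{it}=0.
\]
Differencing removes $\wh\alpha_i$ from $e_{it}$, so these are the normal
equations of $\sum_kQ_k$ at $(\wh\beta_{\FE},\wh\theta)$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
By \eqref{eq:normal} and Theorem~\ref{thm:equiv}, both
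$\sum_kM_k\wh\beta_{\FD,k}$ and $\sum_kM_k\wh\beta_{\FE}$ equal
$\sum_k[\wt X,\wt Y]_k$, which proves \eqref{eq:balance}. The row vector
$(1,-(\wh\delta^W_{\FE})')$ maps $\wt X$ to $\wh R$, so multiplying
\eqref{eq:balance} by it gives
\[
\sum_{k=1}^{T-1}\Bigl\{
[\wh R,\wt D]_k\bigl(\wh\beta^D_{\FD,k}-\wh\beta^D_{\FE}\bigr)
+[\wh R,\wt W]_k\bigl(\wh\beta^W_{\FD,k}-\wh\beta^W_{\FE}\bigr)
\Bigr\}=0.
\]
Equation \eqref{eq:normal} for the $k$-period regression of $D$ on $W$
reads $[\wt W,\wt D]_k=[\wt W,\wt W]_k\wh\delta^W_{\FD,k}$. Hence
$[\wh R,\wt W]_k=(\wh\delta^W_{\FD,k}-\wh\delta^W_{\FE})'[\wt W,\wt W]_k$,
and division by $H$ gives \eqref{eq:main}.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:causal}:}
For $k\in K$ and $t\le T-k$,
\[
\Delta_kR_{it}=\Delta_kD_{it}-E[\Delta_kD_{it}\mid\Delta_kW_{it},C_i]
\]
almost surely, because both sides are orthogonal to $Z_i$ and, by
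Assumption~\ref{as:LH}, their difference is linear in $Z_i$. Consequently
$[R,W]_K=0$ and $[R,D]_K=V_K$. Also $[R,Y(d^0)]_K=0$: by
Assumption~\ref{as:CT}, conditioning on
$(\Delta_kD_{it},\Delta_kW_{it},C_i)$ replaces $\Delta_kY_{it}(d^0)$ with a
function of $(\Delta_kW_{it},C_i)$, to which $\Delta_kR_{it}$ is
orthogonal.

Multiplying \eqref{eq:normal} by $(1,-(\delta^W)')$ and using
$Y_{it}=Y_{it}(d^0)+\tau_{it}(D_{it}-d^0)$ now gives\footnote{Ishimaru
writes the population coefficient as $[R^*,Y]_K/[R^*,D]_K$, where
$R^*=\wt D-\wt W'\delta_K$ and $\delta_K$ is the coefficient of $D$ on $W$
pooled over $K$. This agrees with $\beta_K^D$: multiply \eqref{eq:normal}
by $(1,-\delta_K')$ and use $[R^*,W]_K=0$, which is \eqref{eq:normal} for
that regression.}
\[
V_K\,\beta^D_K=[R,Y]_K=[R,\tau(D-d^0)]_K
=V_K\sum_{t=1}^TE\bigl[\tau_{it}\,\omega^K_{it}\bigr],
\]
where the last equality is \eqref{eq:parts}. Likewise
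$V_K=[R,D-d^0]_K=V_K\sum_tE[\omega^K_{it}]$. Divide both equations by
$V_K>0$.\hfill$\square$

\end{document}
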